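# Exact Minimax Confidence Bands for a Continuous Distribution Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frey (2008) characterized the confidence bands for a distribution function that minimize a weighted sum of widths among step-function bands with nonrandom heights. We determine when these bands remain optimal among all confidence bands, including those that are randomized or depend on the data in an arbitrary measurable way. The criterion is the worst case, over continuous distributions, of the expected weighted area on the probability scale. For every sample size $n\ge2$ and all positive weights, there is a threshold $\alpha^*<1$ such that Frey's band is minimax if and only if its coverage probability is at least $\alpha^*$. Below the threshold, a minimax band is obtained by randomizing between the band at the threshold and a band of zero width. For equal weights, we prove that $\alpha^*<0.95$ for every $n\ge2$ and that $\alpha^*<0.9$ for all sufficiently large $n$. We also describe the full set of optimal step-function bands at each level, which settles when they are unique.

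KEY WORDS: Brunn-Minkowski Inequality; Expected area; Minimax; Ramsey's theorem; Randomized confidence band

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a continuous distribution function $F$, and let $F_n$ be their empirical distribution function. A confidence band for $F$ is a pair of data-dependent functions $L\le U$ that enclose the whole graph of $F$ with probability at least $\alpha$. The Kolmogorov-Smirnov band takes $F_n\pm\delta$. Owen (1995) obtained a band that is narrower in the tails from the statistic of Berk and Jones (1979), and Dümbgen and Wellner (2023) refined it to recover width of order $n^{-1/2}$ in the center. All of these bands are step functions whose heights $a_i\le b_i$ between the $i$th and $(i+1)$st order statistics are fixed in advance.

Frey (2008) chose the heights to minimize $\sum_i w_i(b_i-a_i)$ at a given coverage probability. He proved that a minimizer exists and that it is characterized by first-order conditions involving a multiplier $C$. He also proved uniqueness up to translation under an overlap condition on the minimizer. Xu, Ding and Zhao (2009) also studied the reduction of average width, and Kendall, Marin and Robert (2007) studied a related problem for Brownian motion.

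Frey's theorem compares a band only with other bands of the same step-function form. Lower bounds for arbitrary bands are known in the extreme tails (Dümbgen and Wellner 2023) and, asymptotically, for anytime-valid bands (Cai, Hu and Ramdas 2027). For point estimation of $F$, Yu and Chow (1991) and Yu and Phadia (1992) proved that best invariant procedures are minimax. We know of no exact finite-sample result of this kind for bands. A band must also satisfy a coverage constraint, and one can save area by sometimes reporting a band of zero width and widening it the rest of the time. An invariance argument alone therefore cannot decide the question.

In this paper, we find the minimax expected weighted area over all bands for every $n\ge2$, all positive weights, and every $\alpha\in(0,1)$. Area is measured on the probability scale, and the worst case is over continuous $F$. We show that Frey's band is minimax if and only if it satisfies one further inequality,
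$$C\sum_{i=0}^n w_i(b_i-a_i)\le\alpha ,$$
and that this happens exactly when $\alpha$ is at least a threshold $\alpha^*$. For equal weights, the inequality holds at the 95% level for every $n\ge2$. The main new step is to show that the optimal value of Frey's criterion is first concave and then strictly convex as a function of $\alpha$. We obtain this from the log-concavity of the partial derivatives of the coverage probability.

In Section 2, we define the two classes of bands, and in Section 3, we define the criteria. In Section 4, we settle uniqueness and prove the minimax theorem. In Section 5, we give a convergent algorithm. In Section 6, we bound the threshold for equal weights, and in Section 7, we conclude.

## 2 Two Classes of Confidence Bands

Throughout, $n\ge2$, and $\alpha\in(0,1)$ denotes a coverage probability. A *band* is a pair of functions $0\le L(t)\le U(t)\le1$ that are jointly measurable in $t\in\mathbb R$, the sample, and an independent auxiliary random variable. It has *level* $\alpha$ if
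$$P_F\big(L(t)\le F(t)\le U(t)\text{ for all }t\big)\ge\alpha\quad\text{for every continuous }F,$$
where outer probability is used if the event is not measurable. No monotonicity or equivariance is required.

The second class is Frey's. Let $Q=[0,1]^{2n}$, write its points as $x=(a_1,\dots,a_n,b_0,\dots,b_{n-1})$, and set $a_0=0$ and $b_n=1$. Let $V\subset Q$ consist of the points for which both sequences are nondecreasing and $a_i\le b_{i-1}$ for $1\le i\le n$. For $x\in V$, the band $CB(x)$ has $L=a_i$ and $U=b_i$ on the set $\{t:nF_n(t)=i\}$.

Let $\xi_{(1)}\le\dots\le\xi_{(n)}$ be standard uniform order statistics. For any $x\in Q$, define
$$K(x)=\{u\in\mathbb R^n:u_1\le\dots\le u_n,\ a_i\le u_i\le b_{i-1}\text{ for all }i\},$$
$$H(x)=P\big(a_i\le\xi_{(i)}\le b_{i-1}\text{ for all }i\big)=n!\operatorname{Vol}_nK(x).$$
For $x\in V$ and continuous $F$, the coverage probability of $CB(x)$ is $H(x)$. To *relax* a bound is to decrease an $a_i$ or increase a $b_j$. We write $x\preceq y$ if $y$ is obtained from $x$ by relaxing some bounds, possibly none. The largest point in this order is the *full band*, with all $a_i=0$ and all $b_j=1$.

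## 3 The Optimality Criteria

Fix positive weights $w_0,\dots,w_n$, and let $w_{\min}$ be the smallest. Frey's criterion and its optimal value are
$$c(x)=\sum_{i=0}^nw_i(b_i-a_i),\qquad \gamma(\alpha)=\min\{c(x):x\in Q,\ H(x)\ge\alpha\}.$$
We call a minimizer *optimal* at level $\alpha$. Lemma 2 below shows that every minimizer lies in $V$ and has $H(x)=\alpha$, so these are exactly Frey's optimal bands.

For an arbitrary band, we define the risk
$$R(F)=(n+1)\,E_F\int w_{nF_n(t)}\,\{U(t)-L(t)\}\,dF(t).$$
Each of the $n+1$ intervals determined by the sample has expected $F$-probability $1/(n+1)$. Hence $CB(x)$ has risk $c(x)$ for every continuous $F$, and $R$ extends Frey's criterion. With all $w_i=1$, the risk is $n+1$ times the expected area of the band on the probability scale. A band of level $\alpha$ is *minimax* if it minimizes $\sup_FR(F)$ among all bands of level $\alpha$. Suprema over $F$ are always over continuous distribution functions.

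## 4 Theoretical Results

We use three facts about convex sets (see Gardner 2002 and Schneider 2014). The first two come from the Brunn-Minkowski Inequality.

- The volume of the section of a bounded convex subset of $\mathbb R^k\times\mathbb R^l$ above a point of $\mathbb R^k$ is a log-concave function of that point.
- If two convex bodies have the same positive volume and their Minkowski average has no larger volume, then they are translates.
- The outer unit normals of a polytope, weighted by the areas of the facets, sum to zero. This is Minkowski's relation.

For $x\in Q$ and $1\le i\le n$, let $p_i(x)$ be $n!$ times the $(n-1)$-dimensional volume of
$$\{(u_k)_{k\ne i}:u_1\le\dots\le u_{i-1}\le a_i\le u_{i+1}\le\dots\le u_n,\ a_k\le u_k\le b_{k-1}\text{ for }k\ne i\}.$$
Define $q_{i-1}(x)$ in the same way, with $b_{i-1}$ in place of $a_i$. When $H(x)>0$, these are $n!$ times the areas of the faces $u_i=a_i$ and $u_i=b_{i-1}$ of $K(x)$.

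**Lemma 1.**

*(a) The functions $H$, $p_i$ and $q_j$ are continuous and log-concave on $Q$. Where $H>0$, we have $\partial H/\partial a_i=-p_i$ and $\partial H/\partial b_j=q_j$.*

*(b) Relaxing a bound other than $a_i$ does not decrease $p_i$. Relaxing a bound other than $b_j$ does not decrease $q_j$.*

*(c) If all $p_i(x)$ and $q_j(x)$ are positive, then $a_1<\dots<a_n$, $b_0<\dots<b_{n-1}$, and $a_i<b_{i-1}$ for all $i$. In particular, $x\in V$ and $0<H(x)<1$.*

**Proof of Lemma 1.** Each function is the volume of a section of a set defined by linear inequalities in $(x,u)$, so it is log-concave. Continuity follows from dominated convergence, and the derivatives follow from Fubini's theorem. Part (b) is an inclusion of sets.

For (c), $p_i>0$ requires $a_{i-1}<a_i$ when $i\ge2$, and it requires $a_k<b_{k-1}$ for all $k\ne i$. Similarly, $q_j>0$ requires $b_j<b_{j+1}$ when $j\le n-2$. Points whose coordinates lie just above their lower bounds then belong to $K(x)$, so $H(x)>0$. Since $a_2>0$, we have $H(x)<1$. $\square$

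We call $x\in Q$ *stationary with multiplier* $C>0$ if
$$p_i(x)\ge Cw_i\quad(1\le i\le n),\qquad q_j(x)\ge Cw_j\quad(0\le j\le n-1),\tag{1}$$
with equality whenever $a_i>0$ or $b_j<1$, respectively. By Lemma 1(c), only the inequalities for $p_1$ and $q_{n-1}$ can then be strict. The next lemma is due to Frey (2008, Theorems 3, 5, 7 and 8). We include a short proof because we need it on all of $Q$.

**Lemma 2.** *An optimal point exists at each level $\alpha$, and $x$ is optimal if and only if it is stationary and $H(x)=\alpha$. If $x$ is stationary with multiplier $C$, then*
$$\log H(y)\le\log H(x)+\frac{C}{H(x)}\{c(y)-c(x)\}\quad\text{whenever }H(y)>0.\tag{2}$$
*If $x$ and $y$ are optimal at the same level, then $K(x)$ and $K(y)$ are translates, and the multipliers agree.*

**Proof of Lemma 2.** Existence follows from compactness. The problem is a convex program with constraint $\log H\ge\log\alpha$, which the full band satisfies strictly. An optimal $x$ therefore minimizes $c-\nu\log H$ on $\{H>0\}$ for some $\nu\ge0$. We have $\nu>0$, since lowering $b_0$ slightly reduces $c$ and keeps $H$ positive. Thus $H(x)=\alpha$, and the first-order conditions are stationarity with $C=\alpha/\nu$.

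Conversely, stationarity gives $\nabla H(x)\cdot(y-x)\le C\{c(y)-c(x)\}$. Concavity of $\log H$ then gives (2), which implies optimality.

If $x$ and $y$ are both optimal, then (2) gives $H((x+y)/2)\le\alpha$. Since $K((x+y)/2)$ contains the Minkowski average of $K(x)$ and $K(y)$, these two sets are translates. The multipliers agree because each equals $q_0/w_0$. $\square$

We write $C_\alpha$ for the multiplier at level $\alpha$. Our first theorem describes all optimal points. It also shows that Frey's overlap condition $a_{i+1}<b_{i-1}$ holds automatically above a certain level.

**Theorem 1.** *Let $I=\{i:w_i=w_{\min}\}$. There is a level $\alpha_0\in(0,1)$ with the following properties.*

*(a) For $\alpha\ge\alpha_0$, the optimal point is unique. For $\alpha>\alpha_0$, it satisfies $a_1=0$, $b_{n-1}=1$, and $a_{i+1}<b_{i-1}$ for $1\le i\le n-1$.*

*(b) For $\alpha<\alpha_0$, the optimal points form a simplex of dimension $|I|-1$.*

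*(c) On $(0,\alpha_0]$, the multiplier $C_\alpha$ is proportional to $\alpha^{(n-1)/n}$.*

*For equal weights, $\alpha_0=n!/n^n$.*

**Proof of Theorem 1.** Let $x$ be optimal at level $\alpha$, with multiplier $C$. Define the gaps
$$g_0=a_1,\qquad g_i=a_{i+1}-b_{i-1}\quad(1\le i\le n-1),\qquad g_n=1-b_{n-1}.$$
For $1\le i\le n-1$, let $d_i$ be $n!/\sqrt2$ times the area of the face $u_i=u_{i+1}$ of $K(x)$. Put $d_0=p_1-Cw_1$ and $d_n=q_{n-1}-Cw_{n-1}$. All the $d_i$ are nonnegative.

For $i\in\{0,n\}$, stationarity shows that $d_i>0$ implies $g_i=0$. For $1\le i\le n-1$, we have $d_i>0$ if and only if $g_i<0$. Indeed, if $g_i\ge0$, then both $u_i$ and $u_{i+1}$ must equal $b_{i-1}$ on the face, so its area is zero. If $g_i<0$, take $u_i=u_{i+1}$ in $(a_{i+1},b_{i-1})$, earlier coordinates just above their lower bounds, and later coordinates just below their upper bounds. By Lemma 1(c), this gives a relatively open subset of the hyperplane.

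The $i$th coordinate of Minkowski's relation, combined with stationarity, reads
$$C(w_{i-1}-w_i)+d_i-d_{i-1}=0,\qquad i=1,\dots,n.$$
Hence there is a number $\lambda\le w_{\min}$ such that
$$d_i=C(w_i-\lambda),\qquad i=0,\dots,n.\tag{3}$$

Let $y$ be any optimal point at the same level, so that $K(y)=K(x)+t$ for some $t\in\mathbb R^n$. All $2n$ bounds define facets, so $y$ is obtained by adding $t_i$ to both $a_i$ and $b_{i-1}$. With $t_0=t_{n+1}=0$, the gaps of $y$ are $g_i+t_{i+1}-t_i$. Also, $y$ has the same $C$ and $d_0$ as $x$, and hence the same $\lambda$ and $d_i$.

If $d_i>0$, then $t_{i+1}=t_i$. For $1\le i\le n-1$, this is because both polytopes have a facet on the hyperplane $u_i=u_{i+1}$. For $i\in\{0,n\}$, it is because both gaps vanish. Thus, if $\lambda<w_{\min}$, then $t=0$, and all the conclusions in (a) hold.

Call the level *degenerate* if $\lambda=w_{\min}$. In that case, $d_i=0$ exactly for $i\in I$, and so $g_i\ge0$ for $i\in I$. Cut the index set $\{1,\dots,n\}$ into blocks by cutting between $i$ and $i+1$ for each $i\in I\setminus\{0,n\}$. A block $\{j,\dots,k\}$ occupies the interval $[a_j,b_{k-1}]$. These intervals lie in order and fill $[0,1]$, except for the gaps $g_i$ with $i\in I$, whose total $s$ is less than 1. The order constraints between blocks are redundant, so $K(x)$ is the product of the polytopes of the blocks.

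Choose $r>0$ and numbers $g_i'\ge0$, $i\in I$, with sum $1-r(1-s)$. Dilate each block by the factor $r$, and lay the blocks out in $[0,1]$ with the gaps $g_i'$. The resulting point $x'$ has $K(x')$ equal to a translate of $rK(x)$, so every $p_i$ and $q_j$ is multiplied by $r^{n-1}$. We can have $a_1'>0$ only if $0\in I$, in which case $d_0=0$, and the same holds at the other end. Therefore $x'$ is stationary with multiplier $r^{n-1}C$, and its level $r^n\alpha$ is degenerate. By the description of $y$ above, the choices with $r=1$ give all optimal points at level $\alpha$. They form a simplex of dimension $|I|-1$ if $s>0$ and a single point if $s=0$. In particular, $s$ depends only on the level.

Degenerate levels exist. To see this, note that on $V$,
$$c(x)\ge w_{\min}\sum_{i=0}^n(b_i-a_i)=w_{\min}\Big\{1+\sum_{i=1}^n(b_{i-1}-a_i)\Big\}\ge w_{\min}.\tag{4}$$
At a nondegenerate level, the intervals $[a_i,b_{i-1}]$ cover $[0,1]$, so $\gamma(\alpha)\ge2w_{\min}$. On the other hand, fix $k\in I$, and take $[a_i,b_{i-1}]$ to be $[0,\epsilon]$ for $i\le k$ and $[1-\epsilon,1]$ for $i>k$. This point has $H>0$ and $c=w_{\min}+O(\epsilon)$. Thus all sufficiently small levels are degenerate.

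Starting from one degenerate level $\alpha$, set $\alpha_0=\alpha/(1-s)^n$. The construction shows that every $\beta\le\alpha_0$ is degenerate, with total gap $1-(\beta/\alpha_0)^{1/n}$ and multiplier $(\beta/\alpha)^{(n-1)/n}C$. Lemma 1(c) gives $\alpha_0<1$. No larger level is degenerate, since shrinking its blocks would give a positive total gap at level $\alpha_0$. This proves (a), (b) and (c).

For equal weights, the blocks are singletons, and $K(x)$ is a box whose facets have equal areas. It is therefore a cube, of side $\ell$, say. Then $\alpha=n!\ell^n$ and $s=1-n\ell$, so $\alpha_0=n!/n^n$. $\square$

Uniqueness can fail at conventional levels. Take $n=2$ and weights $(1,v,1)$ with $v\ge1$, and consider
$$(a_1,a_2,b_0,b_1)=(0,\epsilon,1-\epsilon,1),\qquad0<\epsilon\le1/2.\tag{5}$$
Here $p_2=q_0=2\epsilon$, $p_1=q_1=2(1-\epsilon)$, and $H=1-2\epsilon^2$. At $\epsilon=1/(1+v)$, the point is stationary with $d_0=0$ and $s=0$, so $\alpha_0=1-2/(1+v)^2$. This exceeds $0.95$ when $v=6$.

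We now determine the shape of $\gamma$. The proof combines the log-concavity of the facet areas with a largest-element argument of the kind used in monotone comparative statics (Topkis 1978). For $C>0$, let $S_C$ be the set of points of $Q$ that satisfy the inequalities (1), with no equalities required. By continuity, there is a largest $C$ for which $S_C$ is nonempty, and we call it $C_{\max}$.

**Theorem 2.** *The function $\gamma$ is continuously differentiable on $(0,1)$, with $\gamma'(\alpha)=1/C_\alpha$. There is a level $\alpha_1\in[\alpha_0,1)$ such that $C_\alpha$ is nondecreasing on $(0,\alpha_1]$ and strictly decreasing to 0 on $[\alpha_1,1)$. For $\alpha\ge\alpha_1$, the unique optimal point is the largest element of $S_{C_\alpha}$. In particular, the optimal bands at these levels are nested.*

**Proof of Theorem 2.** Let levels $\beta_k$ converge to $\alpha\in(0,1)$. From any subsequence we can extract a further one along which optimal points converge to a point $x$. Along it, the multipliers converge to $C=q_0(x)/w_0$. The stationarity relations and (2) pass to the limit, and $H(x)=\alpha$. Taking $y$ in (2) to be the full band excludes $C=0$. Hence $x$ is optimal and $C=C_\alpha$, so $C_\alpha$ is continuous. Applying (2) in both directions gives
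$$\frac{\alpha}{C_\alpha}\log\frac\beta\alpha\le\gamma(\beta)-\gamma(\alpha)\le\frac{\beta}{C_\beta}\log\frac\beta\alpha,$$
and so $\gamma'(\alpha)=1/C_\alpha$.

Fix $0<C\le C_{\max}$. The set $S_C$ is compact and convex by Lemma 1(a). Given two of its points, form a third by taking the more relaxed value of each bound. By Lemma 1(b), the new point is again in $S_C$. It follows that a maximizer of $c$ on $S_C$ is the largest element of $S_C$, which we denote by $z(C)$.

The point $z(C)$ is stationary with multiplier $C$. Otherwise some bound with $a_i>0$ or $b_j<1$ would have a strict inequality in (1). Relaxing that bound slightly would preserve its own inequality by continuity and all the others by Lemma 1(b), contradicting maximality.

Since the sets $S_C$ decrease as $C$ increases, so does $z(C)$. For $0<\theta<1$, log-concavity shows that $(1-\theta)z(C)+\theta z(C')$ belongs to $S_{C''}$, where $C''=C^{1-\theta}C'^{\,\theta}$. Therefore
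$$(1-\theta)z(C)+\theta z(C')\preceq z(C'').$$
Each upper bound of $z(C)$ is thus concave in $\log C$, and each lower bound is convex in $\log C$. Hence $z$ is continuous on $(0,C_{\max})$. As $C\uparrow C_{\max}$, the points $z(C)$ decrease to a limit that lies in $S_{C_{\max}}$ and dominates $z(C_{\max})$. So $z$ is continuous at $C_{\max}$ as well.

Set $\alpha_1=H(z(C_{\max}))\in(0,1)$. Applying (2) to $z(C)$ and the full band gives
$$-\log H(z(C))\le \frac{C}{\alpha_1}\sum_iw_i,$$
so $H(z(C))\to1$ as $C\to0$. Distinct multipliers belong to distinct levels. Thus $C\mapsto H(z(C))$ is a decreasing bijection from $(0,C_{\max}]$ onto $[\alpha_1,1)$, with inverse $\alpha\mapsto C_\alpha$. Theorem 1(c) now forces $\alpha_1\ge\alpha_0$, and Theorem 1(a) gives uniqueness.

It remains to show that $C_\alpha$ is nondecreasing on $(0,\alpha_1]$. Suppose that $\alpha<\alpha'\le\alpha_1$ and $C_\alpha>C>C_{\alpha'}$. The function $\phi(\beta)=\beta-C\gamma(\beta)$ has positive derivative at $\alpha$ and negative derivative at $\alpha'$. Its largest maximizer $\beta$ on $[\alpha,\alpha']$ is therefore interior, and $C_\beta=C$.

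Let $y$ be optimal at level $\beta$. Then $y\in S_C$, so $y\preceq z(C)$. Also $y\ne z(C)$, because $H(z(C))\ge\alpha_1>\beta$. The points $y_\theta=(1-\theta)y+\theta z(C)$ lie in $S_C$, and increasing $\theta$ only relaxes bounds. By (1),
$$\frac{d}{d\theta}H(y_\theta)\ge C\frac{d}{d\theta}c(y_\theta)>0.$$
For small $\theta>0$, the level $\beta'=H(y_\theta)$ lies in $(\beta,\alpha')$ and satisfies
$$\phi(\beta')\ge H(y_\theta)-Cc(y_\theta)\ge\phi(\beta).$$
This contradicts the choice of $\beta$. $\square$

**Corollary 1.** *There is a unique $\alpha^*\in(0,1)$ with $C_{\alpha^*}\gamma(\alpha^*)=\alpha^*$, and $\alpha^*>\alpha_1$. The inequality $C_\alpha\gamma(\alpha)\le\alpha$ holds if and only if $\alpha\ge\alpha^*$. The ratio $\gamma(\alpha)/\alpha$ is strictly decreasing on $(0,\alpha^*]$ and strictly increasing on $[\alpha^*,1)$.*

**Proof of Corollary 1.** Let $\Theta(\alpha)=\alpha\gamma'(\alpha)-\gamma(\alpha)=\alpha/C_\alpha-\gamma(\alpha)$. This has the same sign as the derivative of the ratio. On $(0,\alpha_1]$, the function $\gamma$ is concave and, by (4), at least $w_{\min}$. Its tangent lines therefore have intercept at least $w_{\min}$, which means that $\Theta\le-w_{\min}$. On $[\alpha_1,1)$, the derivative $\gamma'$ increases strictly to infinity while $\gamma$ stays bounded, so $\Theta$ increases strictly to infinity. Thus $\Theta$ has exactly one zero, where it changes sign. $\square$

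Define
$$\hat\gamma(\alpha)=\begin{cases}(\alpha/\alpha^*)\,\gamma(\alpha^*),&0\le\alpha\le\alpha^*,\\ \gamma(\alpha),&\alpha^*\le\alpha<1,\end{cases}$$
and extend $\hat\gamma$ to $\alpha=1$ by continuity. The linear piece is tangent to $\gamma$ at $\alpha^*$. By Theorem 2 and Corollary 1, $\hat\gamma$ is convex and increasing, and $\hat\gamma<\gamma$ on $(0,\alpha^*)$. Consequently,
$$c(x)\ge\hat\gamma(H(x))\ge H(x)/C_{\alpha^*}\quad\text{whenever }H(x)>0.\tag{6}$$
We can now state the main result.

**Theorem 3.** *Let $n\ge2$, let the weights be positive, and let $\alpha\in(0,1)$. The minimum of $\sup_FR(F)$ over all bands of level $\alpha$ is $\hat\gamma(\alpha)$. If $x$ is optimal at level $\alpha$ with multiplier $C$, then the following are equivalent:*

*(i) $CB(x)$ is minimax among all bands of level $\alpha$;*

*(ii) $C\,c(x)\le\alpha$;*

*(iii) $\alpha\ge\alpha^*$.*

*For $\alpha<\alpha^*$, a minimax band is obtained by reporting the optimal band of level $\alpha^*$ with probability $\alpha/\alpha^*$ and reporting $L=U=F_n$ otherwise.*

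For the lower bound, we find distributions under which a given band is nearly invariant. This is the idea that Yu and Chow (1991) used for estimators. We carry it out with Ramsey's theorem, which Moran, Snir and Manber (1985) used in a similar way to make decision trees order-invariant. That theorem (Ramsey 1930) says that if the $k$-element sets of positive integers are divided into finitely many classes, then there are arbitrarily large sets whose $k$-element subsets all lie in one class.

**Proof of Theorem 3.** The optimal band for $\alpha\ge\alpha^*$, and the stated mixture for $\alpha<\alpha^*$, have level $\alpha$ and constant risk $\hat\gamma(\alpha)$. By Corollary 1, it suffices to prove that every band $(L,U)$ of level $\alpha$ has $\sup_FR(F)\ge\hat\gamma(\alpha)$.

Let $D$ be the compact set of vectors $(a_0,\dots,a_n,b_0,\dots,b_n)\in[0,1]^{2n+2}$ with $a_i\le b_i$ for all $i$. Here $a_0$ and $b_n$ are free. For $v=(v_0,\dots,v_{n+1})$, put
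$$\Delta(a,b,v)=\max_{0\le i\le n}\max\{a_i-v_i,\ v_{i+1}-b_i,\ 0\}.$$
With $\xi=(0,\xi_{(1)},\dots,\xi_{(n)},1)$, define
$$\bar H(a,b)=P(\Delta(a,b,\xi)=0),\qquad \bar c(a,b)=\sum_iw_i(b_i-a_i).$$
Then
$$\bar c\ge\hat\gamma(\bar H)\quad\text{on }D.\tag{7}$$
This is trivial where $\bar H=0$. Elsewhere $a_0=0$ and $b_n=1$, and it follows from (6).

Let $\eta_0,\dots,\eta_n$ be independent standard uniform variables. Given positive integers $y_1<\dots<y_n$, apply the band to the values $y_k+\eta_k$, listed in uniformly random order. For positive integers $z$, set
$$\tilde L(z)=\max_{1\le z'\le z}L(z'+\eta_0),\qquad\tilde U(z)=\inf_{z'\ge z}U(z'+\eta_0),$$
where $z'$ runs over integers. If $\tilde L(z)>\tilde U(z)$ for some $z$, then the band contains no distribution function, and we replace both functions by 0. In all cases, $\tilde L$ and $\tilde U$ are nondecreasing, and
$$0\le\tilde U(z)-\tilde L(z)\le U(z+\eta_0)-L(z+\eta_0).\tag{8}$$
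If the band contains $F$, then $\tilde L(z)\le F(z+\eta_0)\le\tilde U(z)$ for all $z$.

Label any set of $3n+2$ positive integers as
$$z_0<z_0'<y_1<z_1<z_1'<\dots<y_n<z_n<z_n'.$$
Attach to this set the law of
$$\big(\tilde L(z_0),\dots,\tilde L(z_n),\tilde U(z_0'),\dots,\tilde U(z_n')\big),\tag{9}$$
which is a probability measure on $D$. Give the probability measures on $D$ the Wasserstein-1 distance for the maximum norm. This space is compact, so it splits into finitely many classes of diameter at most $1/N$. For each $N\ge3n+2$, Ramsey's theorem gives integers $s_1<\dots<s_N$ such that the laws attached to all their $(3n+2)$-element subsets lie within $1/N$ of one measure $\mu_N$. Pass to a subsequence along which $\mu_N$ converges weakly to some $\mu$.

Let $G_N$ be the continuous distribution function of the uniform distribution on $\bigcup_j(s_j,s_j+1)$. The ordered integer parts of a sample from $G_N$ are $s_{J_1},\dots,s_{J_n}$, where $J_1\le\dots\le J_n$ are the order statistics of a uniform sample from $\{1,\dots,N\}$. Put $J_0=0$ and $J_{n+1}=N+1$. Then $J/N$ converges in distribution to $\xi$, and the event
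$$A_N=\{J_{i+1}-J_i\ge3\text{ for }i=0,\dots,n\}$$
has probability tending to 1. Conditionally on a value of $J$ in $A_N$, the sample has the form described above, with $y_k=s_{J_k}$.

We first consider coverage. On $A_N$, take $z_i=s_{J_i+1}$ and $z_i'=s_{J_{i+1}-1}$. Note that $(j-1)/N\le G_N(s_j+\eta_0)\le j/N$. If the band contains $G_N$, then the vector (9) therefore satisfies $\Delta(\,\cdot\,,J/N)\le2/N$. For $\epsilon>0$, the function $\phi_\epsilon=(1-\Delta/\epsilon)^+$ is Lipschitz with constant $1/\epsilon$. Hence
$$\alpha\le P(A_N^c)+E\int\phi_\epsilon(a,b,J/N)\,d\mu_N(a,b)+\frac{3}{N\epsilon}.$$
Letting $N\to\infty$ and then $\epsilon\downarrow0$ gives
$$\int\bar H\,d\mu\ge\alpha.\tag{10}$$

We next consider risk. Integrating against $G_N$ is the same as averaging over $j$ and $\eta_0$ at the points $s_j+\eta_0$. On $A_N$, suppose that $J_i+2\le j\le J_{i+1}-2$. Then $nF_n(s_j+\eta_0)=i$. Moreover, $s_j$ can play either the role of $z_i$ or the role of $z_i'$ in (9), with $s_{j+1}$ or $s_{j-1}$ as its partner. Therefore
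$$E[\tilde U(s_j)-\tilde L(s_j)\mid J]\ge\int(b_i-a_i)\,d\mu_N-\frac2N.$$
There are $J_{i+1}-J_i-3$ such indices $j$, and $E[(J_{i+1}-J_i-3)1_{A_N}]/N\to1/(n+1)$. All remaining contributions to the risk are nonnegative. Using (8), then (7), Jensen's inequality and (10), we obtain
$$\liminf_NR(G_N)\ge\int\bar c\,d\mu\ge\int\hat\gamma(\bar H)\,d\mu\ge\hat\gamma\Big(\int\bar H\,d\mu\Big)\ge\hat\gamma(\alpha).\qquad\square$$

The improvement below the threshold does not always need external randomization. Let $\theta=1-1/n!$, and suppose that $\alpha\le\theta\alpha^*$. Report $L=U=F_n$ if $X_1<\dots<X_n$, and otherwise report an optimal band of level $\alpha/\theta$. The ranks are independent of the order statistics, so this band has level $\alpha$. Its risk is $\theta\gamma(\alpha/\theta)$, which is less than $\gamma(\alpha)$ by Corollary 1.

## 5 A Computational Algorithm

Theorem 2 identifies the optimal point at any level $\alpha\ge\alpha_1$, and hence at any level $\alpha\ge\alpha^*$, as the largest solution $z(C)$ of the inequalities (1). Frey (2008) proposed a search that alternately relaxes and tightens bounds. The description by a largest solution leads to a search that only tightens and that provably converges.

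**Computational Algorithm:**

*Step 1:* Fix $C\in(0,C_{\max}]$, and start from the full band.

*Step 2:* For $i=1,\dots,n$ in turn, increase $a_i$ by the least nonnegative amount that makes $p_i\ge Cw_i$.

*Step 3:* For $j=n-1,\dots,0$ in turn, decrease $b_j$ by the least nonnegative amount that makes $q_j\ge Cw_j$.

*Step 4:* Repeat Steps 2 and 3.

Each update is a one-dimensional problem for a log-concave function. As Frey noted, the $p_i$ and $q_j$ can be evaluated with the recursion of Noé (1972).

**Theorem 4.** *For $0<C\le C_{\max}$, every update is well defined, and the iterates decrease to $z(C)$. In particular, every iterate has coverage probability at least $H(z(C))$.*

**Proof of Theorem 4.** Suppose that the current point $x$ satisfies $x\succeq z(C)$, as it does initially. If we replace $a_i$ by the corresponding bound of $z(C)$, then Lemma 1(b) gives $p_i\ge p_i(z(C))\ge Cw_i$. The update of $a_i$ therefore exists and does not pass that bound. The same holds for each $b_j$.

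The iterates thus decrease to a limit that dominates $z(C)$. Each inequality in (1) holds once in every cycle, so the limit belongs to $S_C$ by continuity. Since $z(C)$ is the largest element of $S_C$, the limit is $z(C)$. $\square$

Since $H(z(C))$ is continuous and strictly decreasing, any level in $[\alpha_1,1)$ can be reached by a one-dimensional search over $C$. Condition (ii) of Theorem 3 then decides whether the band is minimax, without computing $\alpha^*$.

## 6 The Threshold for Equal Weights

No bound on $\alpha^*$ below 1 can hold for all weights, since $\alpha^*>\alpha_0$ and example (5) shows that $\alpha_0$ can be arbitrarily close to 1. In this section, we take $w_0=\dots=w_n=1$, so that the criterion is expected area.

For $n=2$, the point (5) is then stationary with $C=2\epsilon$ and $c=3-2\epsilon$. The equation $Cc=H$ becomes $2\epsilon^2-6\epsilon+1=0$, which gives
$$\alpha^*=3\sqrt7-7\approx0.937.$$
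Thus the optimal 90% band is not minimax when $n=2$, and the constant $0.95$ in the next theorem cannot be lowered to $0.937$.

**Theorem 5.** *For equal weights, $\alpha^*<0.95$ for every $n\ge2$, and $\alpha^*<0.9$ for all sufficiently large $n$. Hence Frey's equal-weight band is minimax among all bands whenever $n\ge2$ and $0.95\le\alpha<1$.*

The proof uses two inequalities that bound the facet areas in terms of the probability of noncoverage. The second is an information inequality of Cramér-Rao type. Let $\xi_1,\dots,\xi_n$ be the unordered uniform sample, and put
$$\psi(t)=t(1-t),\qquad Z=\sum_{k=1}^n(1-2\xi_k).$$

**Lemma 3.** *Let $x\in V$ have $H(x)>0$, and let $M$ be the event that $(\xi_{(1)},\dots,\xi_{(n)})\notin K(x)$. Then*
$$\sum_{i=1}^n\frac{a_i}{i}\,p_i+\sum_{j=0}^{n-1}\frac{1-b_j}{n-j}\,q_j\le P(M),\tag{11}$$
$$\sum_{i=1}^n\psi(a_i)\,p_i+\sum_{j=0}^{n-1}\psi(b_j)\,q_j\le E\big[|Z|\,1_M\big].\tag{12}$$

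**Proof of Lemma 3.** Suppose that $a_i>0$. Consider the points $(ru_1,\dots,ru_i,u_{i+1},\dots,u_n)$, where $0<r<1$ and $u$ lies in the face $u_i=a_i$ of $K(x)$. The Jacobian of this parametrization is $a_ir^{i-1}$, so these points form an event of probability $a_ip_i/i$. On this event all upper bounds hold, and $i$ is the largest index at which a lower bound fails. These events are therefore disjoint subsets of $M$.

By reflection, we also obtain disjoint events of probabilities $(1-b_j)q_j/(n-j)$, on which all lower bounds hold and some upper bound fails. Adding the probabilities of the two families gives (11).

For (12), let $A$ be the event that all lower bounds hold, and let $B$ be the event that all upper bounds hold. For $|\epsilon|<1$, the function $G_\epsilon(t)=t+\epsilon\psi(t)$ is a distribution function on $[0,1]$ with density $1+\epsilon(1-2t)$. Under $G_\epsilon$, the probability of $A$ is the value of $H$ at the point with lower bounds $G_\epsilon(a_i)$ and all upper bounds equal to 1. Differentiate this identity at $\epsilon=0$, and use Lemma 1(b) to restore the upper bounds. This gives
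$$\sum_i\psi(a_i)p_i(x)\le-E[Z1_A].$$
In the same way, $\sum_j\psi(b_j)q_j(x)\le E[Z1_B]$. Since $|1_B-1_A|\le1_M$, we obtain (12). $\square$

**Proof of Theorem 5.** Let $x$ be the optimal point at level $\alpha^*$, and write $C=C_{\alpha^*}$, $c=c(x)$ and $T=1-\alpha^*$. By uniqueness, $x$ is symmetric, meaning that $b_{n-i}=1-a_i$. Thus
$$c=n+1-2\sum_{i=1}^na_i,\qquad Cc=1-T.\tag{13}$$

Throughout, we suppose that $T\le0.1$. Grünbaum (1960) showed that a closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume. Hence $P(\xi_{(i)}\le i/(n+1))\ge1/e>T$, and so
$$a_i\le i/(n+1),\qquad i=1,\dots,n.\tag{14}$$

By (6), $1/C\le c(y)/H(y)$ whenever $H(y)>0$. Take $y$ to be the Kolmogorov-Smirnov band with half-width $\delta=1.2/\sqrt n$. The inequality $P(\sup_t|F_n(t)-F(t)|>\delta)\le2e^{-2n\delta^2}$ of Massart (1990) gives $H(y)\ge1-2e^{-2.88}>0.8877$.

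For $v\ge0$, the sum $\sum_{k\ge0}(v-k)^+$ linearly interpolates the convex function $v(v+1)/2$ between integers, so it is at least $v(v+1)/2$. Applying this with $v=n(1-\delta)$ gives
$$c(y)=n+1-2\sum_{i=1}^n(i/n-\delta)^+\le n(2\delta-\delta^2)+\delta=2.4\sqrt n-1.44+\frac{1.2}{\sqrt n}.$$
Therefore
$$\frac1C\le h(n):=2.704\sqrt n-1.622+\frac{1.352}{\sqrt n}\le2.704\sqrt n.\tag{15}$$

We now suppose that $T\le0.05$ and derive a contradiction in each of two cases.

*Case 1: $2\le n\le39$.* By (1), (11) and symmetry, $T\ge2C\sum_ia_i/i$. For $1\le k\le n$, (14) gives
$$a_i\le\frac{ka_i}{i}+\frac{(i-k)^+}{n+1}.$$
Summing over $i$ and using (13), we obtain
$$1+(k-1)T\ge C\Big\{2k+1-\frac{k(k+1)}{n+1}\Big\}.$$
With $k=\min(n,19)$ and $T\le1/20$, this yields
$$\frac1C\ge f(n):=\begin{cases}20-\dfrac{360}{n+19},&n\le19,\\[2mm]\dfrac{390}{19}-\dfrac{200}{n+1},&n\ge19.\end{cases}\tag{16}$$

For $n\le5$, use the symmetric point $y$ whose lower bounds are all zero except possibly the last two. A union bound over the two sides gives
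$$H(y)\ge1-2\{a_n^n+na_{n-1}^{\,n-1}(1-a_n)\},\qquad c(y)=n+1-2(a_{n-1}+a_n),$$
where the bounds are now those of $y$. The following choices contradict (16).

| $n$ | $(a_{n-1},a_n)$ | $H(y)\ge$ | $c(y)$ | $c(y)/H(y)\le$ | $f(n)\ge$ |
|---|---|---|---|---|---|
| 2 | $(0,1/6)$ | $17/18$ | $8/3$ | 2.824 | 2.857 |
| 3 | $(0,1/3)$ | $25/27$ | $10/3$ | 3.600 | 3.636 |
| 4 | $(0.2,0.4)$ | 0.9104 | 3.8 | 4.174 | 4.347 |
| 5 | $(0.3,0.5)$ | 0.897 | 4.4 | 4.906 | 5.000 |

For $6\le n\le39$, it suffices by (15) to show that $h(n)<f(n)$. As functions of $\sqrt n$, $h$ is convex, and $f$ is concave on each of the ranges $7\le n\le19$ and $n\ge19$. So only the following four values need to be checked.

| $n$ | 6 | 7 | 19 | 39 |
|---|---|---|---|---|
| $h(n)\le$ | 5.554 | 6.044 | 10.475 | 15.481 |
| $f(n)\ge$ | 5.600 | 6.153 | 10.526 | 15.526 |

*Case 2: $n\ge40$.* Let $\Psi=\sum_i\psi(a_i)$. By (1), (12) and symmetry,
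$$2C\Psi\le E\big[|Z|1_M\big].\tag{17}$$
The summands of $Z$ are symmetric with variance $1/3$. Their fourth and sixth moments, $1/5$ and $1/7$, are smaller than those of a normal variable with the same variance. Hence $EZ^6\le15(n/3)^3$. Hölder's inequality bounds the right side of (17) by $15^{1/6}(n/3)^{1/2}(0.05)^{5/6}$, which is less than $0.075\sqrt n$. With (15), this gives
$$\Psi\le0.0375\sqrt n\,h(n)\le0.1014\,n-0.06\sqrt n+0.051.\tag{18}$$

For a lower bound on $\Psi$, put $m=n-1$ and $t_i=(i-1)/m$. The quantity $p_i$ is at most the density of $\xi_{(i)}$ at $a_i$. We use the Stirling bound
$$\binom m{mt}t^{mt}(1-t)^{m(1-t)}\le\{2\pi mt(1-t)\}^{-1/2},$$
valid when $mt$ is an integer and $0<t<1$. We also use Pinsker's inequality $t\log(t/a)+(1-t)\log\{(1-t)/(1-a)\}\ge2(t-a)^2$. For $1/4\le t_i\le3/4$, they give
$$C\le p_i\le n\binom m{i-1}a_i^{i-1}(1-a_i)^{n-i}\le n\,(3\pi m/8)^{-1/2}e^{-2m(t_i-a_i)^2}.$$
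If $a_i\le t_i-1/4$, then (15) would imply
$$1\le2.704\,n^{3/2}(3\pi m/8)^{-1/2}e^{-m/8}.$$
The right side is less than $0.78$ at $n=40$ and decreases thereafter. Consequently,
$$a_i>t_i-1/4\quad\text{whenever }1/4\le t_i\le3/4.\tag{19}$$

Define $\chi(t)=\min\{\psi((t-1/4)^+),\psi(t)\}$ on $[0,1]$. We claim that $\psi(a_i)\ge\chi(t_i)$ for every $i$. By (14), we have $a_i\le1/2$ when $t_i\le1/2$, and $a_i\le t_i$ when $t_i\ge1/2$. There are four ranges to consider.

- If $t_i\le1/4$, then $\chi(t_i)=0$.
- If $1/4<t_i\le1/2$, the claim follows from (19) because $\psi$ increases on $[0,1/2]$.
- If $1/2<t_i\le3/4$, then $a_i\in[t_i-1/4,t_i]$, and the claim follows from the concavity of $\psi$.
- If $t_i>3/4$, apply (19) at an index $k<i$ with $t_k\in[1/2,3/4]$. This gives $a_i\ge a_k>1/4$. Thus $a_i\in[1-t_i,t_i]$, and $\psi(a_i)\ge\psi(t_i)$.

The function $\chi$ is nonnegative, unimodal and at most $1/4$. Its integral is $2\int_0^{3/8}\psi=27/256$. Comparing the sum with the integral gives
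$$\Psi\ge\sum_i\chi(t_i)\ge\frac{27}{256}(n-1)-\frac14.$$
This exceeds the right side of (18) by at least $0.004n+0.06\sqrt n-0.41$, which is positive for $n\ge40$. The two cases together prove that $\alpha^*<0.95$ for every $n\ge2$.

Finally, suppose that $T\le0.1$ for infinitely many $n$, and consider only those $n$. By (13) and (15),
$$\sum_i\Big(\frac{i}{n+1}-a_i\Big)=\frac{c-1}{2}=O(\sqrt n).$$
The terms are nonnegative by (14), and $\psi$ is Lipschitz, so $\Psi=n/6+O(\sqrt n)$.

Let $\sigma=\sqrt{n/3}$. For a standard normal variable $W$, we have $E(|W|-1.645)^+<0.042$. The central limit theorem and uniform integrability therefore give, for large $n$,
$$E\big[|Z|1_M\big]\le1.645\,\sigma T+E(|Z|-1.645\,\sigma)^+\le0.207\,\sigma.$$
Inequality (17), which holds for every $n$, now gives $\limsup C\sqrt n\le0.207\sqrt3<0.359$. But (15) gives $C\sqrt n>0.369$. This contradiction completes the proof. $\square$

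## 7 Conclusions

For every $n\ge2$ and all positive weights, one additional inequality turns Frey's conditions into necessary and sufficient conditions for a step-function band to be minimax among all confidence bands of its level. The inequality holds exactly at and above a threshold level. At those levels the optimal bands are unique and nested, and they can be computed by a monotone iteration. For equal weights, the threshold is always below 95%. Thus no band of level 95%, however it uses the data or external randomness, has smaller worst-case expected area on the probability scale than Frey's band.

These results concern the worst case over continuous distributions and make no claim about admissibility. We have not determined the smallest $n$ beyond which the equal-weight 90% band is minimax, or whether the equal-weight threshold converges as $n\to\infty$.
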